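# A Guessing Proof of the Tight Bounds for Timed-Release Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $(k_1,k_2,n)$-timed-release secret sharing scheme (TR-SS), any $k_2$ shares recover a secret $S$, and $k_1$ shares suffice once the time-signal of a specified time has been broadcast. Watanabe and Shikata proved that, under perfect security, every share has entropy at least $H(S)$. They also proved that if all shares meet this bound, then each of the $\tau$ time-signals has entropy at least $(k_2-k_1)H(S)$, and the secret-key needs $\tau$ times that amount. We give a simpler proof, which replaces the entropy calculation by an estimate of the probability that a guessed time-signal is correct. Under the same hypotheses, it bounds the min-entropy of time-signals and keys as well. We also remove the public parameters from the matching construction. As before, that construction is optimal when the secret is uniform over a finite field with more than $n$ elements and the key is generated for the gap $k_2-k_1$.

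## I. Introduction

A $(k,n)$-threshold scheme, in the sense of Shamir [1] and Blakley [2], splits a secret into $n$ shares so that any $k$ of them determine it and fewer say nothing about it. Such a scheme controls who may learn the secret. A *timed-release secret sharing* (TR-SS) scheme also controls when they may learn it. This paper gives a short explanation of the cost of that additional control.

**Timed-Release Security.** Timed-release cryptography goes back to May [3] and to Rivest, Shamir and Wagner [4]. Watanabe, Seito and Shikata [5] treated it with information-theoretic security, and Watanabe and Shikata [6] (journal version [7]) carried this treatment over to secret sharing. In their $(k,n)$-TR-SS, reconstruction always requires a broadcast *time-signal*. In their $(k_1,k_2,n)$-TR-SS, the time-signal lowers the threshold from $k_2$ to $k_1$.

The bounds for the first model follow directly from the classical argument of Karnin, Greene and Hellman [8]. The main theorem, [6, Theorem 3], concerns the second model. It says that if the shares are *ideal*, that is, have the same entropy as the secret, then a time-signal must be at least $d:=k_2-k_1$ times as large as the secret. Its proof expands a mutual information into six conditional entropies. To evaluate them, it uses a separate claim that the time-signal and $k_1$ shares determine every other share.

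Closely related bounds appear in other settings. Barwick, Jackson, Martin and O'Keefe [9] bound the broadcast needed to change the parameters of an ideal threshold scheme; see also [10]. Moreover, a single time-signal may be regarded as the share of an extra participant. Suppose that $d\ge1$, that this share has entropy at most $\gamma H(S)$, and that the others have entropy at most $\alpha H(S)$, where $H(S)>0$. Then the work of Metcalf-Burton [11] and of Farràs, Metcalf-Burton, Padró and Vázquez [12] gives
$$\gamma+(d-1)\alpha\ge 2d-1 .$$
The case $\alpha=1$ is the bound on one time-signal. The shortest proofs that we know are those of Csirmaz, Matúš and Padró [13, Lemma 3.2 and Corollary 3.3] and Huang and Chen [14, Lemma 1]. After symmetrizing or contracting the scheme, they compare the growth of the joint entropy of the shares with and without the extra share, using strong monotonicity and strong submodularity. (Our comparison of proofs is with [6], [13] and [14]. For [7], [9] and [10] we rely on the abstracts, and for [11] and [12] on the account in [14].)

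**Our Contribution.** We prove the main theorem of [6], for all parameters and every distribution of the secret, by the following argument.

> Fix $k_1-1$ shares and a possible value of the time-signal. Using this value as a guess, run the reconstruction $d+1$ times, each time with a different last share. If the shares are ideal, the outputs are independent and each is distributed like the secret. If the guess is correct, the outputs all agree.

For a uniform secret with $q$ values, the guess is therefore correct with probability at most $q^{-d}$, so the time-signal has entropy at least $d\log q$.

The only tool is the one-line classical bound on share-size, whose equality case supplies the independence. We need neither the claim that shares are determined nor strong submodularity, and we never expand a joint entropy of shares. The conclusion is also stronger than that of [6], since it bounds the probability of each individual time-signal and key. We do not address the trade-off for $\alpha>1$, which is not part of that theorem. The general idea of bounding the size of a key through the chance of guessing it is familiar from authentication codes [15].

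For tightness, we use the time-signal itself as the leading coefficients of Shamir's polynomial. This removes the public parameters from the construction in [6], and one substitution then proves both security conditions. We include the results on $(k,n)$-TR-SS for completeness, without claiming a new idea for them.

**Organization of this paper.** Section II sets up the model, proves the classical lemma and treats $(k,n)$-TR-SS. Section III treats $(k_1,k_2,n)$-TR-SS, and the new argument is Lemma 2 in Section III-B. Section IV concludes. Theorems 1–4 are numbered as in [6].

**Notation.** All random variables take finitely many values. We write $[m]:=\{1,\dots,m\}$. We say that $X$ *hides* $S$ if $H(S\mid X)=H(S)$, that is, if $X$ and $S$ are independent. We say that $X$ *reveals* $S$ if $H(S\mid X)=0$, that is, if $S$ is a function of $X$ with probability one. Deleting entries from a tuple preserves hiding, and adding entries preserves revealing.

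## II. $(k,n)$-Timed-Release Secret Sharing Scheme

### A. The Model and Security Definition

We recall the model of [6]. The parties are a trusted initializer $TA$, a dealer $D$, a time-server $TS$ and participants $P_1,\dots,P_n$. Times range over $[\tau]$, and sets of participants are identified with subsets of $[n]$.

**Definition 1 ($(k,n)$-TR-SS).** For $1\le k\le n$, a $(k,n)$-TR-SS has the following phases.

a) *Initialize.* $TA$ draws a key $SK$, independently of the secret $S$, and gives it privately to $D$ and $TS$.

b) *Share.* $D$ specifies a time $t\in[\tau]$. From $S$, $t$, $SK$ and private randomness, $D$ computes shares $U_1^{(t)},\dots,U_n^{(t)}$. Each $P_i$ privately receives $U_i^{(t)}$ together with $t$.

c) *Extract.* At each time $t$, $TS$ broadcasts a time-signal $TI^{(t)}$, which is a deterministic function of $SK$ and $t$.

d) *Reconstruct.* If $|\mathcal A|\ge k$, then $(U_{\mathcal A}^{(t)},TI^{(t)})$ reveals $S$, where $U_{\mathcal A}^{(t)}:=(U_i^{(t)})_{i\in\mathcal A}$.

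Let $TI^{(<t)}$ be the tuple of time-signals before $t$, and let $TI^{(\ne t)}$ be the tuple of all time-signals except $TI^{(t)}$.

**Definition 2 (Security of $(k,n)$-TR-SS).** The scheme is *secure* if, for every $t\in[\tau]$:

(i) $(U_{\mathcal F}^{(t)},TI^{(1)},\dots,TI^{(\tau)})$ hides $S$ whenever $|\mathcal F|<k$;

(ii) $(U_{\mathcal F}^{(t)},TI^{(\ne t)})$ hides $S$ for every $\mathcal F\subseteq[n]$.

**Remark 1.** In [6], (i) is listed for nonempty $\mathcal F$ and (ii) for $|\mathcal F|\ge k$. The other cases add no assumption. Condition (i) for $\mathcal F=\emptyset$ holds because the key is independent of the secret, as it is in [6, Remark 1]. Condition (ii) for $|\mathcal F|<k$ follows from (i).

### B. Lower Bounds

**Theorem 1 ([6]).** *Every secure $(k,n)$-TR-SS satisfies, for all $i\in[n]$ and $t\in[\tau]$,*
$$\text{(i) } H(U_i^{(t)})\ge H(S),\qquad \text{(ii) } H(TI^{(t)})\ge H(S),\qquad \text{(iii) } H(SK)\ge\tau H(S).$$

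All three bounds rest on the following classical lemma, which comes from Shannon [16] and Karnin, Greene and Hellman [8].

**Lemma 1.** *Suppose that $X$ hides $S$ and $(X,Y)$ reveals $S$. Then $H(Y)\ge H(Y\mid X)\ge H(S)$. In particular, if $H(Y)=H(S)$, then $Y$ is independent of $X$.*

*Proof.* We have
$$H(Y)\ge H(Y\mid X)=H(Y,S\mid X)\ge H(S\mid X)=H(S),$$
and $H(Y)=H(Y\mid X)$ holds only if $X$ and $Y$ are independent. $\square$

*Proof of Theorem 1.* For (i), apply Lemma 1 to $Y=U_i^{(t)}$, with $X$ consisting of $TI^{(t)}$ and $k-1$ other shares. Applied to $Y=TI^{(t)}$ and $X=(U_{[n]}^{(t)},TI^{(<t)})$, the lemma gives $H(TI^{(t)}\mid TI^{(<t)})\ge H(Y\mid X)\ge H(S)$, and hence (ii). Summing over $t$ gives $H(TI^{(1)},\dots,TI^{(\tau)})\ge\tau H(S)$. This proves (iii), because $SK$ determines the time-signals. $\square$

**Definition 3.** A secure $(k,n)$-TR-SS is *optimal* if all the bounds of Theorem 1 are equalities.

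### C. Direct Construction

The following scheme is from [6]. Fix a prime power $q>n$ and distinct nonzero points $x_1,\dots,x_n\in\mathbb F_q$. The secret $s$ lies in $\mathbb F_q$.

a) *Initialize.* The key is a uniform vector $(r^{(1)},\dots,r^{(\tau)})\in\mathbb F_q^{\tau}$.

b) *Share.* $D$ draws independent uniform $a_1,\dots,a_{k-1}\in\mathbb F_q$ and gives $P_i$ the value $f(x_i)$, where $f(x):=s+r^{(t)}+\sum_{j=1}^{k-1}a_jx^j$.

c) *Extract.* The time-signal at time $t$ is $r^{(t)}$.

d) *Reconstruct.* Any $k$ participants interpolate $f$ and output $f(0)-r^{(t)}$.

The description in [6] asks for distinct $r^{(j)}$. We take them to be independent, which is what the security proof there uses.

**Theorem 2 ([6]).** *This scheme is secure for every distribution of $S$ on $\mathbb F_q$. It is optimal if $S$ is uniform.*

*Proof.* Call the key and the $a_j$ the *coins*. They form a uniform vector independent of $S$. Suppose that every change $s\mapsto s+c$ of the secret can be accompanied by a translation of the coins that leaves a given view unchanged. Then that view has the same distribution for all secrets, so it hides $S$.

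For $\mathcal F\subseteq[n]$, we use the standard polynomial
$$g_{\mathcal F}(x):=\prod_{i\in\mathcal F}(1-x/x_i). \tag{1}$$
It has degree $|\mathcal F|$ and constant term $1$, and it vanishes at $x_i$ for $i\in\mathcal F$.

If $|\mathcal F|<k$, replacing $f$ by $f+cg_{\mathcal F}$ adds $c$ to the secret and translates the $a_j$, while the key and the shares of $\mathcal F$ stay fixed. This gives condition (i). Replacing $(s,r^{(t)})$ by $(s+c,r^{(t)}-c)$ fixes all shares and all other time-signals, which gives condition (ii).

Finally, a share, a time-signal and the key consist of $1$, $1$ and $\tau$ field elements. Hence the bounds of Theorem 1 are met when $H(S)=\log q$. $\square$

## III. $(k_1,k_2,n)$-Timed-Release Secret Sharing Scheme

Throughout this section, $1\le k_1\le k_2\le n$ and $d=k_2-k_1$.

### A. Model and Security Definition

**Definition 4 ($(k_1,k_2,n)$-TR-SS).** A $(k_1,k_2,n)$-TR-SS has phases a)–c) of Definition 1, followed by two ways to reconstruct.

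d) *Reconstruct with time-signals.* If $|\mathcal A|\ge k_1$, then $(U_{\mathcal A}^{(t)},TI^{(t)})$ reveals $S$.

e) *Reconstruct without time-signals.* If $|\mathcal A|\ge k_2$, then $U_{\mathcal A}^{(t)}$ reveals $S$.

**Definition 5 (Security of $(k_1,k_2,n)$-TR-SS).** The scheme is *secure* if, for every $t\in[\tau]$:

(i) $(U_{\mathcal F}^{(t)},TI^{(1)},\dots,TI^{(\tau)})$ hides $S$ whenever $|\mathcal F|<k_1$;

(ii) $(U_{\mathcal F}^{(t)},TI^{(\ne t)})$ hides $S$ whenever $|\mathcal F|<k_2$.

These definitions are equivalent to those of [6], by the reasoning of Remark 1 and because e) implies d) when $|\mathcal A|\ge k_2$.

### B. Lower Bounds

Let $p$ be the smallest nonzero probability of a value of $S$. Then $H(S)\le\log(1/p)$. The next statement is the main theorem of [6], strengthened by its last sentence.

**Theorem 3.** *Every secure $(k_1,k_2,n)$-TR-SS satisfies, for all $i\in[n]$ and $t\in[\tau]$,*
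$$\text{(i) } H(U_i^{(t)})\ge H(S).$$
*If equality holds in (i) for all $i$ and $t$, then also*
$$\text{(ii) } H(TI^{(t)})\ge (k_2-k_1)H(S),\qquad \text{(iii) } H(SK)\ge\tau(k_2-k_1)H(S).$$
*Under the same hypothesis, every value of $TI^{(t)}$ has probability at most $p^{d}$, and every value of $SK$ has probability at most $p^{\tau d}$.*

We derive the theorem from a bound on guessing a time-signal from the earlier ones.

**Lemma 2.** *In a secure $(k_1,k_2,n)$-TR-SS, let $t$ be a time such that $H(U_i^{(t)})=H(S)$ for all $i$. Then, for every $y$ and every value $z$ of $TI^{(<t)}$ of positive probability,*
$$\Pr[\,TI^{(t)}=y\mid TI^{(<t)}=z\,]\le p^{d}.$$

*Proof.* Write $U_i:=U_i^{(t)}$, $T:=TI^{(t)}$ and
$$W:=(TI^{(<t)},U_1,\dots,U_{k_1-1}).$$
Let $i$ range over the $d+1$ indices $k_1,\dots,k_2$. Each of the tuples $(W,T)$ and $(TI^{(<t)},U_{[k_2]\setminus\{i\}})$ hides $S$ by Definition 5, and reveals $S$ together with $U_i$ by Definition 4. By Lemma 1, $U_i$ is independent of each of them. Thus:

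(A) each $U_i$, like $S$, is independent of $(W,T)$;

(B) $W,U_{k_1},\dots,U_{k_2}$ are mutually independent.

Write $S=R_i(W,T,U_i)$, where the reconstruction function $R_i$ is defined arbitrarily on inputs of probability zero. Fix a secret $s$ of probability $p$ and a value $(w,y)$ of $(W,T)$ of positive probability. Let $E_i$ be the event that $R_i(w,y,U_i)=s$. This event depends on $U_i$ alone, so (A) gives
$$\Pr[E_i]=\Pr[E_i\mid W=w,\,T=y]=\Pr[S=s\mid W=w,\,T=y]=p .$$
If $(W,T,S)=(w,y,s)$, then every $E_i$ occurs. Hence
$$
\begin{aligned}
p\cdot\Pr[T=y\mid W=w]&=\Pr[T=y,\,S=s\mid W=w] &&\text{by (A)}\\
&\le\Pr[E_{k_1}\cap\dots\cap E_{k_2}\mid W=w]\\
&=p^{d+1} &&\text{by (B).}
\end{aligned}
$$
Divide by $p$ and average over $U_1,\dots,U_{k_1-1}$ given $TI^{(<t)}=z$. Pairs $(w,y)$ of probability zero contribute nothing to the average. $\square$

*Proof of Theorem 3.* For (i), apply Lemma 1 to $Y=U_i^{(t)}$, with $X$ consisting of $k_2-1$ other shares.

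Now assume equality in (i). By Lemma 2, every value of $TI^{(t)}$ has probability at most $p^d$. Multiplying the bounds of Lemma 2 over $t$ shows that every value of $(TI^{(1)},\dots,TI^{(\tau)})$ has probability at most $p^{\tau d}$. The same then holds for $SK$, which determines this tuple. Consequently $H(TI^{(t)})\ge d\log(1/p)$ and $H(SK)\ge\tau d\log(1/p)$. Since $\log(1/p)\ge H(S)$, we obtain (ii) and (iii). $\square$

**Definition 6.** A secure $(k_1,k_2,n)$-TR-SS is *optimal* if the bounds (i)–(iii) of Theorem 3 are all equalities.

### C. Construction

In the optimal construction of [6], the dealer chooses a Shamir polynomial, encrypts its top $d$ coefficients under the time-signal, and publishes the ciphertexts. These coefficients only need to be random, so the dealer can take them from the key directly. The result is a variant of Shamir's device [1] of giving one party the weight of several participants. For a single extra participant, the same share-sizes are attained in [12, Theorem 5].

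Let $q$ and $x_1,\dots,x_n$ be as in Section II-C. As in [6], $TA$ fixes in advance a bound $\ell$ on the gap between the thresholds.

a) *Initialize.* The key consists of independent uniform vectors $r^{(1)},\dots,r^{(\tau)}\in\mathbb F_q^{\ell}$.

b) *Share.* $D$ chooses $t$ and thresholds with $d=k_2-k_1\le\ell$, and draws independent uniform $a_1,\dots,a_{k_1-1}\in\mathbb F_q$. For a secret $s\in\mathbb F_q$, the share of $P_i$ is $f(x_i)$, where
$$f(x):=s+\sum_{j=1}^{k_1-1}a_jx^j+\sum_{j=1}^{d}r_j^{(t)}x^{k_1-1+j}. \tag{2}$$

c) *Extract.* The time-signal at time $t$ is $r^{(t)}$.

d) *Reconstruct with time-signals.* Any $k_1$ participants subtract the values of the last sum in (2) from their shares. They interpolate the remaining polynomial, which has degree less than $k_1$, and output its constant term.

e) *Reconstruct without time-signals.* Any $k_2$ participants interpolate $f$ and output $f(0)$.

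**Theorem 4.** *This scheme is secure for every distribution of $S$ on $\mathbb F_q$. It is optimal if $S$ is uniform and $k_2-k_1=\ell$.*

*Proof.* We translate the coins as in the proof of Theorem 2. Let $|\mathcal F|<k_2$, and replace $f$ by $f+cg_{\mathcal F}$, with $g_{\mathcal F}$ from (1). This adds $c$ to the secret and translates the $a_j$ and $r^{(t)}$. It fixes the shares of $\mathcal F$ and all other time-signals, which gives condition (ii) of Definition 5. If $|\mathcal F|<k_1$, then $\deg g_{\mathcal F}<k_1$, so $r^{(t)}$ is fixed as well. This gives condition (i).

A share, a time-signal and the key consist of $1$, $\ell$ and $\tau\ell$ field elements. Hence the bounds of Theorem 3 are met when $H(S)=\log q$ and $\ell=k_2-k_1$. $\square$

## IV. Concluding Remarks

We have reproved the lower bounds of Watanabe and Shikata and shown that they are attained without public parameters. The factor $k_2-k_1$ has a direct explanation: with ideal shares, a correct guess of the time-signal makes $k_2-k_1+1$ independent reconstructions agree, which requires $k_2-k_1$ coincidences.

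The argument uses exact independence, and hence the hypothesis of Theorem 3 that the shares are ideal. It would be interesting to know whether a guessing argument also yields the trade-off of [11]–[14] for larger shares.
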